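# On the divergence of alternating entropy projections and inexact proximal point methods in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** For a linear semidefinite program, the proximal point method with the Kullback–Leibler distance is known to converge to the analytic center of the optimal set. We ask whether this survives when the subproblems are solved by alternating Kullback–Leibler projections, the matrix form of Sinkhorn's algorithm. We construct two affine subspaces of symmetric $21\times21$ matrices, with common positive semidefinite points but no common positive definite point, and a starting point from which the alternating projections do not converge. The cluster points fill a circle, and none is the projection of the starting point onto the intersection. Thus Csiszár's theorem on iterated I-projections fails for matrices. As an application, consider any prescribed schedule that uses $O(\mu^{-1/7})$ sweeps of projections to reach the path parameter $\mu$. There is then a strictly feasible, strictly complementary semidefinite program on which the proximal sequence has summable residuals but stays away from the analytic center. If, in addition, the number of sweeps per iteration is bounded, the sequence does not converge.

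**Keywords** Generalized proximal point methods · Bregman projections · Central path · Semidefinite programming

## 1 Introduction

This paper examines how far the convergence theory of the entropy proximal method for semidefinite programming (SDP) extends when the subproblems are solved by successive projections. Let $S^n$ be the space of symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{tr}XY$, and consider the pair

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad\max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

Every SDP problem below satisfies two conditions:

(**A1**) the linear operator $\mathcal A$ is surjective;

(**A2**) both $(P)$ and $(D)$ are strictly feasible.

The Kullback–Leibler distance is $D(X,Y)=X\bullet\ln X-X\bullet\ln Y+\operatorname{tr}Y-\operatorname{tr}X$. Given a strictly feasible $X_0$ and parameters $\lambda_k>0$, the proximal method of Doljansky and Teboulle [7] computes

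$$X_{k+1}=\operatorname{argmin}\{C\bullet X+\lambda_kD(X,X_k):\ \mathcal AX=b,\ X\succ0\}.\tag{1}$$

Put $\mu_k=(\sum_{j\le k}\lambda_j^{-1})^{-1}$ and suppose that $\mu_k\to0$. Ferreira, Oliveira and Silva [9] have proved that $X_{k+1}$ is the point with parameter $\mu_k$ on the central path associated to $D(\cdot,X_0)$. Hence the sequence converges to the *analytic center* $\hat X$, the minimizer of $D(\cdot,X_0)$ on the optimal set.

Step (1) is the projection, in the sense of $D$, of $\exp(\ln X_k-C/\lambda_k)$ onto the feasible set. A standard way to compute it is to split the constraints into two groups, defining affine subspaces $L_1$ and $L_2$, and to alternate the projections

$$\Pi_iY=\operatorname{argmin}\{D(X,Y):\ X\in L_i,\ X\succeq0\},\qquad i=1,2.$$

We consider problems in which $\operatorname{tr}X=1$ is a constraint, and we include it in both groups. One application of $\Pi_2\Pi_1$ is called a *sweep*. With $N_k\ge1$ sweeps at iteration $k$, the method becomes

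$$X_{k+1}=(\Pi_2\Pi_1)^{N_k}\exp(\ln X_k-C/\lambda_k).\tag{2}$$

For optimal transport, schemes of this kind have been studied by Xie et al. [18] and Chizat [4]. Matrix versions of the sweeps appear in Dhillon and Tropp [6], Feliciangeli et al. [8] and Peyré [16].

Our first goal concerns the sweeps alone. If $L_1\cap L_2$ contains a positive definite matrix, they converge to the projection onto $L_1\cap L_2$; see Bregman [3] and [1,6]. For probability vectors, that is, for diagonal matrices, Csiszár [5] has shown that no positive common point is needed. We prove in Theorem 2.1 that for general matrices both of his conclusions can fail: the sequence does not converge, and the projection is not even a cluster point.

It was known that the classical proof does not extend. Weis and Knauf [17] have found that maximum entropy inference for matrices can be discontinuous. Pauwels [15] has shown that, on a compact domain, Bregman's condition "$X_k\to X$ implies $D(X,X_k)\to0$" holds only for polytopes. These results do not say whether the projections ever follow a bad sequence. Divergent mirror descent sequences have been constructed by Bolte and Pauwels [2] and by Li and Wei [11], with kernels designed for the purpose. Here the kernel is the entropy, and the two sets are given by linear equations with integer coefficients. We know of no earlier example of this kind.

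Two ideas in the construction come from earlier work. One is the boundary effect behind the examples of [17]. The other is the use of many small projections with negligible total loss, as in Hundal's example [10] in infinite-dimensional Hilbert space.

Our second goal is to apply the construction to (2). If the residuals $\mathcal AX_k-b$ tend to zero, then in linear programming the limit is still $\hat X$ (Proposition 3.1). Theorem 3.1 shows that this is false in SDP, even with strict complementarity and summable residuals, for every schedule with $N_0+\dots+N_k=O(\mu_k^{-1/7})$. This covers geometrically decreasing $\lambda_k$ with polynomially many sweeps per iteration. On the other hand, a residual test restores convergence at a cost of $O(\mu_k^{-4})$ additional sweeps (Proposition 3.2).

Subsection 1.1 fixes the notation. Section 2 contains the example for alternating projections, and Sect. 3 treats the proximal method. Section 4 lists some open questions. Elementary spectral computations are collected in the Appendix.

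### 1.1 Notation and terminology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\oplus$ for the block diagonal sum. We identify $\mathbb R^2$ with $\mathbb C$, and for $z=z_1+iz_2$ we put

$$[z]=\begin{pmatrix}z_1&z_2\\ z_2&-z_1\end{pmatrix}.$$

This matrix has eigenvalues $\pm|z|$. Each $V\in S^2$ is uniquely of the form $tI+[z]$, and we use $(t,z)$ as its coordinates. Partial gradients with respect to $V$ are written as elements of $S^2$, which changes their norms only by a constant factor.

The gradient of $H\mapsto\operatorname{tr}e^H$ is $e^H$. If $X,Y\succeq cI$ with $c>0$, then $\|\ln X-\ln Y\|\le\|X-Y\|/c$.

**Lemma 1.1** *Let $L$ be an affine subspace of matrices of trace one that contains a positive definite matrix, and let $Y\succ0$. The projection of $Y$ onto $L$ is the unique $X\in L$ with $X\succ0$ and $\ln X-\ln Y\perp L-L$. It satisfies $D(Z,Y)=D(Z,X)+D(X,Y)$ for all $Z\in L$ with $Z\succeq0$. If $\operatorname{tr}Y=1$, then $D(X,Y)\ge\frac12\|X-Y\|^2$.*

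*Proof* See [1,6] for the projection, and [14] for the last inequality (Pinsker's). □

## 2 Alternating entropy projections

In this section we construct the two subspaces and prove that the sweeps diverge. We work with the multipliers $y=(p,q)\in\mathbb R^{12}\times\mathbb R^{10}$, where

$$p=(u,\nu,W_1,W_2,W_3)\in\mathbb C\times\mathbb R\times(S^2)^3,\qquad q=(V_1,V_2,V_3,\rho)\in(S^2)^3\times\mathbb R.$$

Put $V_0=\nu I+[(1+i)u]$. For $j=0,\dots,3$, let $[a_j]$ be the traceless part of $V_j$, and set

$$s=a_3,\qquad x=(s-u,\nu)\in\mathbb R^3,\qquad R=\operatorname{tr}V_3-\rho .$$

Define

$$H_1=\begin{pmatrix}0_{2\times2}&u\\ u^T&-\nu\end{pmatrix},\qquad H_2=\begin{pmatrix}0&1\\1&-R\end{pmatrix},\qquad H_3=\begin{pmatrix}-\rho I_3&x\\ x^T&-\rho\end{pmatrix},$$

$$K_j^\pm=\pm(V_j-W_j)-V_{j-1},\qquad j=1,2,3,$$

and

$$H(y)=H_1\oplus H_2\oplus H_3\oplus\bigoplus_{j=1}^3(K_j^+\oplus K_j^-)\in S^{21},\qquad\Psi(y)=\operatorname{tr}e^{H(y)}.$$

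The map $H$ is affine with integer coefficients. Write $H(y)=H(0)+\mathcal B^*y$ with $\mathcal B=(\mathcal B_1,\mathcal B_2)$, so that $\nabla_p\Psi=\mathcal B_1e^H$ and $\nabla_q\Psi=\mathcal B_2e^H$. The two subspaces are

$$L_i=\{X\in S^{21}:\ \mathcal B_iX=0,\ \operatorname{tr}X=1\},\qquad i=1,2.$$

Let $E$ be the orthogonal projector onto the coordinates $1,2,4$. With $\omega(\alpha)=(\cos\alpha,\sin\alpha,0,\dots,0)^T$, define for $\theta>0$ the circle

$$\Gamma_\theta=\left\{\frac{E+(e^\theta-1)\,\omega(\alpha)\omega(\alpha)^T}{e^\theta+2}:\ \alpha\in\mathbb R\right\}.$$

For $\theta\ge2$, each of its points is at distance more than $2/5$ from $E/3$.

**Theorem 2.1** *Each of $L_1,L_2$ contains a positive definite matrix. There are $X_0\succ0$ of trace one and $\theta_*\ge2$ such that:*

(i) *the minimizer of $D(\cdot,X_0)$ on $\{X\in L_1\cap L_2: X\succeq0\}$ is $E/3$;*

(ii) *the set of cluster points of the sequence $X_{k+1}=\Pi_2\Pi_1X_k$ is $\Gamma_{\theta_*}$.*

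We describe the mechanism before giving the proof. A sweep minimizes $\Psi$ first in $p$ and then in $q$. The largest eigenvalue $\theta$ of $H_1$ is about $|u|^2/\nu$, and $H_3$ confines $(u,\nu)$ to the ball with center $(s,0)$ and radius about $\rho$. So the first half of a sweep moves $(u,\nu)$ to the point where this ball touches a paraboloid $|u|^2=\theta\nu$.

In the second half, $H_2$ weakly pushes $V_3$ up and $\rho$ down. The ball pivots about the point of contact, which does not change $\theta$ to first order. The blocks $K_j^\pm$ make $s$ a threefold sum of the vectors $(1+i)u$. Hence the ball rolls to infinity along a spiral, while $\theta$ stays almost constant.

**Lemma 2.1** *The following hold.*

(i) *$\mathcal B^*$ is injective, and $EH(y)E=E(\mathcal B^*y)E=0$ for all $y$.*

(ii) *There is $\bar y$ such that $-\mathcal B^*\bar y$ is positive semidefinite with kernel $\operatorname{Im}E$. A matrix $X\succeq0$ satisfies $\mathcal BX=0$ if and only if $X=EXE$.*

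(iii) *If $\Psi(y)\le e^c$, then*

$$|x|\le\rho+c,\qquad\rho\le\operatorname{tr}V_3+c,\qquad\|V_j-W_j\|\le\|V_{j-1}\|+c\quad(j=1,2,3).\tag{3}$$

*In particular, $\Psi$ is coercive in $p$ for fixed $q$, and in $q$ for fixed $p$.*

*Proof* The blocks $H_1,H_3,H_2$ determine $u,\nu,\rho,V_3$. The sums and differences of the $K_j^\pm$ determine the remaining variables. The principal submatrix of $H(y)$ with indices $1,2,4$ is zero. This gives (i).

For (ii), let $\bar y$ have $u=0$, $\nu=1$, $\rho=2$ and $V_j=W_j=2I$ for $j=1,2,3$. The first two blocks of $-\mathcal B^*\bar y$ are $\operatorname{diag}(0,0,1)$ and $\operatorname{diag}(0,2)$, and the others are positive definite. If $X\succeq0$ and $\mathcal BX=0$, then $X\bullet\mathcal B^*\bar y=0$, so $X=EXE$. The converse follows from (i).

Finally, $\Psi(y)\le e^c$ implies $H(y)\preceq cI$. Applied to $H_3$, $H_2$ and $K_j^\pm$, this gives (3). □

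Sweeps will be numbered by $m=m_0,m_0+1,\dots$, where $m_0$ is a sufficiently large absolute constant. In this section all constants implied by $O(\cdot)$ are absolute, and in particular independent of $m_0$. For use in Sect. 3 we allow very small errors in the minimizations.

**Definition 2.1** An *admissible sweep of index $m$ from $q$* is a pair $(p,q')$ such that $y=(p,q)$ and $y'=(p,q')$ satisfy $\Psi(y)\le e^5$, $\Psi(y')\le e^5$ and

$$|\nabla_p\Psi(y)|\le\exp(\sqrt m\,|y|-m^7),\qquad|\nabla_q\Psi(y')|\le\exp(\sqrt m\,|y'|-m^7).$$

Given $q$ and real arguments $\alpha_1,\alpha_2,\alpha_3$ of the complex numbers $a_1,a_2,a_3$, put

$$\sigma=|s|-\rho,\qquad J=\frac{\sigma^3}{|s|},\qquad\alpha_0=\alpha_3+\frac\pi4,\qquad T=\sum_{j=1}^3|\alpha_{j-1}-\alpha_j| .$$

**Definition 2.2** The point $q$, with these arguments, is *$m$-regular* if $\frac12\le J\le2$, $T\le1$ and

$$0\preceq V_j\preceq m^{j+3}I,\qquad10^{-j-2}\,m^{j+3/2}\le|a_j|\le m^{j+3/2}\qquad(j=1,2,3).\tag{4}$$

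The next two lemmas describe the two halves of a sweep. We write $Y_j^\pm=e^{K_j^\pm}$, $g=\operatorname{tr}e^{H_3}$, $\varepsilon=e^{-m^7/2}$ and $\delta_m=m^{-3/2}\ln m$.

**Lemma 2.2** *Let $q$ be $m$-regular and let $(p,q')$ be an admissible sweep of index $m$ from $q$. Let $\theta$ be the largest eigenvalue of $H_1$. At $y=(p,q)$ we have $\|W_j-V_j\|\le1$, $\;m^2I\preceq V_0\preceq3m^3I$, and*

$$u=|u|e^{i\alpha_3}+O(e^{-m}),\qquad|u|=\tfrac43\sigma+O(\ln m),\qquad\theta^2=\tfrac{128}{27}J+O(\delta_m).\tag{5}$$

*Moreover, for $z\in\mathbb C$ with $z-s=O(m^{7/2})$,*

$$|z|-|(z-u,\nu)|=|u|\left(1-\frac{|s|}{4|z|}\right)+O(1).\tag{6}$$

*Proof* Regularity gives $\sigma=(J|s|)^{1/3}\ge10^{-2}m^{3/2}$ and $\rho\le|s|\le m^{9/2}$. By (3), $u$ and $\nu$ are $O(m^{9/2})$, and $|y|=O(m^6)$. Thus $|\nabla_p\Psi(y)|\le\varepsilon$.

The gradient in $W_j$ is $Y_j^--Y_j^+$, and both matrices are at least $e^{-O(m^6)}I$. Therefore $2\|V_j-W_j\|=\|\ln Y_j^+-\ln Y_j^-\|\le1$.

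Next, (3) gives $|u|\ge|s|-|x|\ge\sigma-5$. Since $\theta(\theta+\nu)=|u|^2$ and $0<\theta\le5$, we obtain $\nu\ge|u|^2/5-5$. It follows that

$$1/|u|=O(m^{-3/2}),\qquad1/\nu=O(m^{-3}),\qquad1/\theta=O(m^{3/2}),\qquad V_0\succeq\tfrac\nu2I\succeq m^2I.$$

In particular, $Y_1^\pm=O(e^{-\nu/2})$. By (15) and (17) in the Appendix, the bound on the gradient in $(u,\nu)$ now reads

$$\beta\,(s-u,\nu)=\frac{e^\theta}{\nu+2\theta}\,(2u,\theta)+O(e^{-\nu/2}),\tag{7}$$

where $\beta>0$ and $\beta|x|\le g$. The last component of the right side is at least $m^{-7}$. Hence $m^{-7}\le g\le e^5$, and (17) yields

$$\rho=|x|+O(\ln m).\tag{8}$$

Dividing the first two components of (7) by the last gives $s=(1+2\nu/\theta)u+O(e^{-m})$. This proves the first relation in (5). Since $\nu\theta=|u|^2(1+O(m^{-3}))$, it also gives

$$|s|=\frac{2|u|^3}{\theta^2}\,(1+O(m^{-3})),\qquad\frac{\nu^2}{2|s|}=\frac{|u|}4\,(1+O(m^{-3})).\tag{9}$$

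As $\theta\le5$, we deduce that $|u|=O(m^{3/2})$, and then that $\nu=O(m^3)$.

Let $z$ be as in the statement. We have $|(z-u,\nu)|^2=|z|^2+h$ with $h=-2z^Tu+|u|^2+\nu^2=O(m^6)$, while $|z|$ has exact order $m^{9/2}$. Expanding the square root gives

$$|z|-|(z-u,\nu)|=\frac{z^Tu}{|z|}-\frac{\nu^2}{2|z|}+O(1).$$

The angle between $z$ and $u$ is $O(1/m)$, so $z^Tu/|z|=|u|+O(1)$. Together with (9), this proves (6).

Taking $z=s$ in (6) and using (8), we find $\sigma=\frac34|u|+O(\ln m)$. This is the second relation in (5), and the third follows from (9). Finally, $\frac12\le J\le2$ now implies

$$10^{-2}m^{3/2}\le|u|\le1.7\,m^{3/2},\qquad\theta\ge3/2.\tag{10}$$

So $\nu\le|u|^2/\theta\le2m^3$, and $V_0\preceq3m^3I$. □

Primes will denote quantities evaluated at $y'=(p,q')$. Note that $V_0'=V_0$.

**Lemma 2.3** *Under the hypotheses of Lemma 2.2, $|y'|=O(m^6)$, and for $j=1,2,3$,*

$$V_j'=V_j+V_{j-1}'+O(\ln m),\qquad V_j'\succeq mI.\tag{11}$$

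*Moreover, $J'=J\,(1+O(\delta_m))$ and*

$$e^{H(y')}=E+(e^\theta-1)\,\omega(\alpha_3)\omega(\alpha_3)^T+O(m^{-3/2}).\tag{12}$$

*Proof* In this proof $H_2$, $K_j^\pm$, $Y_j^\pm$, $g$ and $\beta$ are evaluated at $y'$. By (3) and Lemma 2.2, $|y'|=O(m^6)$, so $|\nabla_q\Psi(y')|\le\varepsilon$. Let $\phi=(e^{H_2})_{22}$. By (16), $\phi\ge m^{-13}$. The gradients in $\rho$, in $V_3$, and in $V_j$ for $j=1,2$ give

$$\begin{aligned}g&=\phi+O(\varepsilon),\\ Y_3^+&=Y_3^-+\phi I-\tfrac12\beta\,[s'-u]+O(\varepsilon),\\ Y_j^+&=Y_j^-+Y_{j+1}^++Y_{j+1}^-+O(\varepsilon).\end{aligned}\tag{13}$$

Since $\beta|s'-u|\le g$, we obtain $Y_j^+\succeq(\phi/3)I$ successively for $j=3,2,1$. Also $Y_j^+\preceq e^5I$. Hence $K_j^+=O(\ln m)$. As $\|W_j-V_j\|\le1$, this is the first relation in (11). The second follows from $V_j\succeq0$ and $V_0\succeq m^2I$.

By (11), $s'-s=O(m^{7/2})$, so $\eta=|s'|/|s|$ is $1+O(1/m)$. The first line of (13) and (17) give $\rho'=|(s'-u,\nu)|+O(\ln m)$. Using (6) and (5), we get

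$$\sigma'=|u|\Big(1-\frac1{4\eta}\Big)+O(\ln m)=\sigma\,\frac{4-\eta^{-1}}3+O(\ln m).$$

The functions $(4-\eta^{-1})/3$ and $\eta^{1/3}$ have the same value and derivative at $\eta=1$. Therefore $\sigma'=\sigma\eta^{1/3}(1+O(\delta_m))$, which is the assertion on $J'$.

It remains to prove (12). Since $\sigma'>0$ and $V_3'\succeq0$, we have $R'\ge2|s'|-\rho'\ge|s'|$. By (16), $e^{H_2}=\operatorname{diag}(1,0)+O(m^{-9/2})$, so $\phi=O(m^{-9/2})$. Further, $K_j^-=-2V_{j-1}'-K_j^+\preceq-mI$. Then (13) shows that $g$ and all the $Y_j^\pm$ are $O(m^{-9/2})$.

The eigenvalues of $H_1$ are $\theta$, $0$ and $-\nu-\theta$. The first two have eigenvectors $(u,\theta)$ and $(iu,0)$. As $\theta/|u|=O(m^{-3/2})$, formula (12) follows from (5). □

The next lemma controls the moduli and arguments of the $a_j$.

**Lemma 2.4** *Under the hypotheses of Lemma 2.2, $q'$ satisfies (4) with $m+1$ in place of $m$. Its arguments can be chosen so that $T'\le T+O(m^{-2})$ and*

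$$\alpha_j'-\alpha_j=\tau_j(\alpha_{j-1}-\alpha_j)+O(m^{-2}),\qquad c_1/m\le\tau_j\le c_2/m\qquad(j=1,2,3),\tag{14}$$

*where $c_1,c_2>0$ are absolute constants.*

*Proof* From (11) and $V_0\preceq3m^3I$ we get $0\preceq V_j'\preceq(m+1)^{j+3}I$ successively for $j=1,2,3$. The traceless part of (11) is

$$a_j'=a_j+a_{j-1}'+O(\ln m).$$

By (5), we may replace $a_0'$ here by $\sqrt2\,|u|e^{i\alpha_0}$. We update the $a_j$ and their arguments one at a time, in the order $j=1,2,3$. We claim that before the $j$th update the current value of $T$ is at most $1+O(m^{-2})<\pi/3$, and that

$$10^{-j-1}m^{j+1/2}\le|a_{j-1}'|\le2.45\,m^{j+1/2}.$$

For $j=1$ this follows from regularity and (10).

Assume the claim for $j$. The angle $d$ from $a_j$ to $a_{j-1}'$ satisfies $|d|\le\pi/3$, so

$$|a_j|+\tfrac12|a_{j-1}'|-O(\ln m)\le|a_j'|\le|a_j|+|a_{j-1}'|+O(\ln m).$$

Because $2.45<j+\frac32<5$, these inequalities give the bounds (4) on $|a_j'|$ with index $m+1$.

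With $h=|a_{j-1}'|/|a_j|$, the sum $a_j+a_{j-1}'$ has argument

$$\alpha_j+\arctan\frac{h\sin d}{1+h\cos d}=\alpha_j+\tau_jd,\qquad h/2\le\tau_j\le h.$$

Here $h$ has exact order $1/m$. The error $O(\ln m)$ changes the argument by $O(m^{-2})$.

Moving $\alpha_j$ by $\tau_jd$ lowers the $j$th term of $T$ by $\tau_j|d|$. Exactly one other term of $T$ depends on $\alpha_j$ (for $j=3$ it is $|\alpha_0-\alpha_1|$), and that term grows by at most $\tau_j|d|$. So the update increases $T$ by at most $O(m^{-2})$. This proves the claim for $j+1$, and after three updates the bound on $T'$. Finally, $d=\alpha_{j-1}-\alpha_j+O(1/m)$ in terms of the old arguments, which gives (14). □

We now choose the starting point $y^0=(p^0,q^0)$. With $m=m_0$, let

$$V_j=W_j=\tfrac12m^{j+3}I+[m^{j+3/2}],\qquad\rho=m^{9/2}-m^{3/2},\qquad u=2m^{3/2},\qquad\nu=m^3.$$

With $\alpha_1=\alpha_2=\alpha_3=0$, the point $q^0$ is $m_0$-regular, with $J=1$ and $T=\pi/4$. At $y^0$ the largest eigenvalue of $H_1$ is at most $|u|^2/\nu=4$, and that of $H_2$ is at most $1$. All other eigenvalues are nonpositive, because $V_{j-1}\succeq0$ and $|x|^2=m^9-3m^6+4m^3\le\rho^2$. Thus

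$$\Psi(y^0)\le e^4+e+19<e^5-1.$$

**Proposition 2.1** *Let $q_{m_0}=q^0$, and for every $m\ge m_0$ let $(p_m,q_{m+1})$ be an admissible sweep of index $m$ from $q_m$. Then $|(p_m,q_{m+1})|=O(m^6)$ and*

$$e^{H(p_m,q_{m+1})}=E+(e^{\theta_m}-1)\,\omega(\psi_m)\omega(\psi_m)^T+O(m^{-3/2}),$$

*where $\theta_m\to\theta_*\ge2$, $\;\psi_m\to+\infty$ and $\psi_{m+1}-\psi_m=O(1/m)$.*

*Proof* Suppose that $q_l$ is $l$-regular for $m_0\le l\le m$. By Lemmas 2.3 and 2.4, $q_{m+1}$ satisfies (4) with index $m+1$, and

$$\ln J_{m+1}=O\Big(\sum_{l\ge m_0}\delta_l\Big)=O(m_0^{-1/2}\ln m_0),\qquad T_{m+1}\le\frac\pi4+O(1/m_0).$$

So $q_{m+1}$ is $(m+1)$-regular, and by induction the lemmas apply to every sweep.

Since $\sum\delta_m<\infty$, the numbers $J_m$ converge, and their limit is at least $27/32$ for large $m_0$. By (5), the largest eigenvalue $\theta_m$ of $H_1$ converges to some $\theta_*\ge2$. Let $\psi_m$ be the argument $\alpha_3$ of $q_m$. The displayed formula is (12), and (14) gives $\psi_{m+1}-\psi_m=O(1/m)$.

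The three differences $\alpha_{j-1}-\alpha_j$ have sum $\pi/4$, and their absolute values have sum at most $\pi/4+O(1/m_0)$. So their positive parts add up to at least $\pi/4$, and their negative parts to $O(1/m_0)$. By (14), sweep $m$ increases $\alpha_1+\alpha_2+\alpha_3$ by at least

$$\frac{c_1\pi/4-O(1/m_0)}m\ge\frac{c_1}{2m}.$$

This sum therefore tends to $+\infty$. As $T\le1$, so does $\psi_m$. □

*Proof of Theorem 2.1* Put $X(y)=e^{H(y)}/\Psi(y)$. By Lemma 2.1(iii), $\Psi(\cdot,q)$ has a minimizer $\tilde p$. Then $X(\tilde p,q)$ is a positive definite point of $L_1$, and by Lemma 1.1 it equals $\Pi_1X(p,q)$ for every $p$. In the same way, $\Pi_2$ corresponds to minimization in $q$.

Take $X_0=X(y^0)$. By Lemma 2.1, the set in (i) is $\{X\succeq0: X=EXE,\ \operatorname{tr}X=1\}$. On this set $D(X,X_0)$ differs from $X\bullet\ln X$ by a constant, which proves (i).

The sweeps from $X_0$ never increase $\Psi$, and the relevant partial gradients vanish. They are therefore admissible. By Proposition 2.1, $\psi_m$ tends to infinity with vanishing increments, so it clusters at every angle modulo $2\pi$. This proves (ii). □

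**Remark 2.1** By Lemma 2.1(ii), a single linear combination of the equations exposes the smallest face of the cone containing their positive semidefinite solutions. In other words, the system has singularity degree one. Degree zero is the existence of a positive definite solution, so the classical hypothesis cannot be relaxed by even one step of facial reduction.

## 3 Central paths and inexact proximal point methods

In this section we study the method (2), with $X_0$ strictly feasible and $\mu_k\to0$. Write $r_k=\mathcal AX_{k+1}-b$ and $M_k=N_0+\dots+N_k$.

By Lemma 1.1, $\ln X_{k+1}-\ln X_0+C/\mu_k\in\operatorname{Im}\mathcal A^*$. Hence $X_{k+1}$ minimizes $C\bullet X+\mu_kD(X,X_0)$ subject to $\mathcal AX=b+r_k$, $X\succeq0$. That is, it lies on the central path of a perturbed problem. We first record what routine perturbation arguments give.

**Proposition 3.1** *We have $X_k\to\hat X$ in each of the following cases:*

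(i) *$r_k=o(\mu_k)$;*

(ii) *$r_k\to0$, and $C$, $X_0$ and all matrices in $\operatorname{Im}\mathcal A^*$ are diagonal.*

*Proof* It suffices to find $Z_k\succeq0$ with $\mathcal AZ_k=b+r_k$, $Z_k\to\hat X$ and $C\bullet Z_k\le C\bullet X_{k+1}+o(\mu_k)$. Indeed, comparing $X_{k+1}$ with $Z_k$ in the perturbed problem then gives

$$\limsup C\bullet X_k\le C\bullet\hat X,\qquad\limsup D(X_k,X_0)\le D(\hat X,X_0).$$

So the sequence is bounded, and its only cluster point is $\hat X$.

In case (i), let $\mathcal A^+$ be a right inverse of $\mathcal A$, and take $Z_k=\hat X+c|r_k|(X_0-\hat X)+\mathcal A^+r_k$. For a large constant $c$ and all large $k$, this matrix is positive semidefinite. Weak duality with an optimal solution of $(D)$ gives $C\bullet X_{k+1}\ge C\bullet\hat X-O(|r_k|)$, as required.

In case (ii), $X_{k+1}$ and $\hat X$ are diagonal. The optimal set of a solvable linear program is Lipschitz continuous in the right-hand side [12]. So we may take for $Z_k$ an optimal solution of the perturbed linear program. □

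**Proposition 3.2** *Suppose that iteration $k$ stops after the first sweep with $|\mathcal AX-b|\le\mu_k^{3/2}$. Then $M_k\le k+1+O(\mu_k^{-4})$, with a constant depending on the problem, and $X_k\to\hat X$.*

*Proof* We may normalize $\exp(\ln X_j-C/\lambda_j)$ to trace one without changing its projection. Passing from $X_j$ to this normalized matrix increases $D(X_0,\cdot)$ by at most $2\|C\|/\lambda_j$. The total increase up to iteration $k$ is thus at most $2\|C\|/\mu_k$.

By Lemma 1.1, each projection $Y\mapsto\Pi_iY$ decreases $D(X_0,\cdot)$ by at least $\frac12\|\Pi_iY-Y\|^2$. For $Y\in L_1$ we have $|\mathcal A\Pi_2Y-b|=O(\|\Pi_2Y-Y\|)$. Hence each sweep that fails the test in an iteration $j\le k$ decreases $D(X_0,\cdot)$ by at least a fixed multiple of $\mu_k^3$. There are therefore $O(\mu_k^{-4})$ such sweeps. Convergence follows from Proposition 3.1(i). □

The main result of this section shows that a power of $1/\mu_k$ is also necessary.

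**Theorem 3.1** *Let $\lambda_k>0$ and integers $N_k\ge1$ be given, with $\sup_k\mu_kM_k^7<\infty$. There are a problem $(P)$ in $S^{22}$ satisfying* **A1**, **A2** *and strict complementarity, a splitting of its constraints, and a strictly feasible $X_0$, such that the sequence (2) has the following properties:*

(i) *$r_k=O(M_k^{-3/2})$, so that $\sum|r_k|<\infty$;*

(ii) *every cluster point $X$ is optimal and satisfies $\|X-\hat X\|>2/5$;*

(iii) *if $N_k/M_k\to0$, in particular if $N_k$ is bounded, the cluster points form a circle;*

(iv) *the weighted dual sequence $\bar S_k=\mu_k(\ln X_0-\ln X_{k+1})$ converges to a dual optimal slack matrix.*

*Proof* Let $Z_0=e^{H(y^0)}$ and $v=\mathcal BZ_0$. Since $\operatorname{tr}Z_0\le e^5$, the norm $|v|$ is bounded by an absolute constant. For $X\in S^{22}$, let $Z$ be its leading $21\times21$ submatrix and $\xi$ its last diagonal entry. With $\gamma=2m_0^7\sup_k\mu_kM_k^7$, consider

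$$\min\{\gamma\xi:\ \mathcal BZ=\xi v,\ \operatorname{tr}X=1,\ X\succeq0\}.$$

The two groups consist of the equations involving $\mathcal B_1$ and $\mathcal B_2$ respectively, each together with the trace constraint.

Condition **A1** follows from Lemma 2.1(i). The point $X_0=(Z_0\oplus1)/(\operatorname{tr}Z_0+1)$ is strictly feasible, and the trace constraint makes $(D)$ strictly feasible. By Lemma 2.1(ii), the optimal value is $0$, and the optimal solutions are the matrices $Z\oplus0$ with $Z=EZE\succeq0$ and $\operatorname{tr}Z=1$. As in Theorem 2.1, $\hat X=(E/3)\oplus0$. For small $t>0$, the matrix $(-t\mathcal B^*\bar y)\oplus(\gamma+tv^T\bar y)$ is an optimal dual slack of rank $19$. So strict complementarity holds.

By Lemma 1.1, the matrices produced during iteration $k$ are positive multiples of

$$e^{H(y)}\oplus\xi_k(y),\qquad\xi_k(y)=\exp\big(-\gamma/\mu_k-v^T(y-y^0)\big).$$

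The two projections minimize $\Psi+\xi_k$ in $p$ and in $q$ respectively, and passing to the next iteration leaves $y$ unchanged. Since $\xi_0(y^0)\le1$ and $\xi_{k+1}\le\xi_k$, we always have $\Psi\le\Psi(y^0)+1\le e^5$.

Number all the sweeps consecutively from $m_0$. A sweep of iteration $k$ has index $m\le m_0+M_k-1\le m_0M_k$, so $\gamma/\mu_k\ge2m^7$. After each minimization, the corresponding partial gradient of $\Psi$ has norm at most $|v|\xi_k(y)$. As $|y^0|=O(m_0^6)$, we have

$$(1+|v|)\,\xi_k(y)\le(1+|v|)\exp\big(|v||y|+|v||y^0|-2m^7\big)\le\exp(\sqrt m\,|y|-m^7).$$

Thus all the sweeps are admissible, and Proposition 2.1 applies.

With $m=m_0+M_k-1$, it follows that

$$X_{k+1}=\frac{E+(e^{\theta_m}-1)\,\omega(\psi_m)\omega(\psi_m)^T}{e^{\theta_m}+2}\oplus0\;+\;O(m^{-3/2}).$$

The main term is an optimal solution, and $\theta_m\to\theta_*\ge2$. This proves (i) and (ii).

During iteration $k\ge1$ the angle $\psi_m$ changes by $O(N_k/M_{k-1})$. Under the hypothesis of (iii) this tends to zero, so the cluster set is all of $\Gamma_{\theta_*}\oplus0$.

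Finally, $|y|=O(m^6)$ and the normalizing factor lies between $1$ and $e^5$. Hence $\bar S_k=C+O(\mu_km^6)\to C$. The matrix $C$ is the slack of the zero multiplier, which is dual optimal. This proves (iv). □

**Remark 3.1** Already in optimal transport, one sweep per iteration may fail to solve the problem when $\mu_k$ decreases too fast [4]. By Proposition 3.1(ii), such a failure must be visible in the residuals. In Theorem 3.1 the infeasibility and the duality gap both tend to zero, and the primal sequence still misses the analytic center.

## 4 Final remarks

The convergence of the primal proximal sequence and the characterization of its limit in [9] depend on the accuracy of the subproblems in a way that has no counterpart in linear programming. Both conclusions can be lost under alternating projections when $\lambda_k$ decreases fast. Theorem 2.1 also shows that von Neumann's theorem on alternating orthogonal projections between two subspaces [13] has no analogue for the matrix entropy, even in finite dimension.

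Several questions remain open. Theorem 3.1 does not cover constant $\lambda_k$, and we have not tried to close the gap between the exponents $1/7$ and $4$. We do not know the smallest order of matrices for which the sweeps can diverge. Our starting point is specially chosen, and we have not shown that divergence can occur from $I/n$ or from an open set of starting points. It would also be of interest to decide whether it can occur for cyclic projections onto single hyperplanes.

## Appendix

Here we collect the facts about $H_1,H_2,H_3$ used in Sect. 2.

For $u\ne0$, the eigenvalues of $H_1$ are $\theta$, $0$ and $-\nu-\theta$, where $\theta$ is the positive root of $\theta(\theta+\nu)=|u|^2$. The vectors $(u,\theta)$ and $(iu,0)$ are eigenvectors for the first two. Differentiating the equation gives $\nabla_{(u,\nu)}\theta=(2u,-\theta)/(\nu+2\theta)$, which is bounded for $\nu\ge0$. Hence, for $\nu\ge0$,

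$$\nabla_{(u,\nu)}\operatorname{tr}e^{H_1}=\frac{e^\theta}{\nu+2\theta}\,(2u,-\theta)+O(e^{-\nu}).\tag{15}$$

The eigenvalues of $H_2$ are $\ell$ and $-R-\ell$, where $\ell>0$ and $\ell(\ell+R)=1$. An eigenvector for $\ell$ is $(1,\ell)$. Thus $(e^{H_2})_{22}\ge\ell^2/(1+\ell^2)$. Also $\min\{\ell,1\}\ge1/(1+|R|)$, and $\ell\le1/R$ when $R>0$. Therefore

$$(e^{H_2})_{22}\ge\frac1{2(1+|R|)^2}\ \text{ for all }R,\qquad e^{H_2}=\operatorname{diag}(1,0)+O(1/R)\ \text{ for }R\ge1.\tag{16}$$

The eigenvalues of $H_3$ are $-\rho\pm|x|$ and $-\rho$ (twice), so $g=\operatorname{tr}e^{H_3}=2e^{-\rho}(1+\cosh|x|)$. With $\beta=2e^{-\rho}\sinh|x|/|x|>0$, we obtain

$$e^{|x|-\rho}\le g\le4e^{|x|-\rho},\qquad\partial_\rho g=-g,\qquad\nabla_xg=\beta x,\qquad\beta|x|\le g.\tag{17}$$
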